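# Sharp window and sample sizes for bootstrap calibration of a covariance break test in exponential dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multiscale test of Avanesov (2018) for a break in the covariance matrix of $p$-dimensional data. Its sign-symmetrized bootstrap was justified for window sizes $n$ and calibration sample sizes $s$ exceeding the eighth power of the log-dimension, and the fifth power was hypothesized to be necessary. We find the exact powers when the length of the series is at most a power of $\log p$. The data are i.i.d. sub-Gaussian vectors, the number of window sizes is bounded, and the matrix entries are scaled by their true standard deviations, assumed bounded away from zero. The level of the test is then asymptotically exact if $n\gg\log^{3/2}p$ and $s\gg\log^2p$. This range includes windows for which Gaussian approximation fails. An example with independent coordinates, for which we compute the limiting level, shows that neither order can be improved.

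## 1 Introduction

A moving-window test compares the $n$ observations before a time point with the $n$ observations after it. Short windows give early alarms and precise localization, but their critical levels are hard to find in high dimension. This paper asks how short the windows of one such test can be.

Avanesov [1] scans a series of length $N$ with the sup norm of the difference of two sample covariance matrices. The critical levels come from resampling $s$ observations with random signs. The validity theorem of [1] requires $\min\{n,s\}\gg\log^8(pN)$. A remark there argues that Gaussian approximation cannot bring the power below $3$, and hypothesizes that no argument can bring it below $5$.

The general theory has since advanced. For Gaussian approximation over rectangles, the power $7$ of [3] has been lowered to the sharp power $3$, with an extra logarithm of $n$ for sub-exponential summands [4]. For bounded summands with cancelling third moments and correlations bounded away from $\pm1$, the sharp power is $2$ [5]. Deng and Zhang [6] obtained the power $5$ for the bootstrap without Gaussian approximation. Fan, Hall and Yao [7] obtained the power $2$ for bootstrapping many $t$-tests one at a time. Gumbel limits for the largest entry of sample correlation and covariance matrices are known under independence or structural conditions [2, 8]. None of these results reaches $n\ll\log^2p$.

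We work under Assumptions 1 and 2 below: sub-Gaussian data, non-degenerate known scaling, boundedly many window sizes, and $N$ at most a power of $\log p$. Our contribution consists of

- a validity theorem for $n\gg\log^{3/2}p$ and $s\gg\log^2p$, with no further condition on the dependence between coordinates;
- an explicit limiting level at the boundary of this range, for independent coordinates, which shows that both orders are sharp.

For a single entry and a single time point, the power $3/2$ is what Cramér's series predicts, because five moments match when $s=\infty$. Across overlapping windows, however, even the third moments do not match. The main task is to show that this does no harm.

Section 2 recalls the test. Sections 3 and 4 state and discuss the two results. The proofs follow the references.

## 2 The approach under study

### 2.1 Definition of the test statistics

We work under the null hypothesis: $X_1,\dots,X_N$ are independent copies of a centered vector $X\in\mathbb R^p$ with covariance $\Sigma$. An *entry* is a pair $e=\{j,k\}$ with $j\le k$, and there are $d=p(p+1)/2$ of them. Put
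$$\sigma_e^2=\operatorname{Var}(XX^T)_e,\qquad Z_{ie}=\big((X_iX_i^T)_e-\Sigma_e\big)/\sigma_e .$$
Let $\mathfrak N$ be a set of window sizes, with minimum $n_-$ and maximum $n_+<N/2$. For $n\in\mathfrak N$, maximize over the central points $n+1\le t\le N-n+1$:
$$B_n=\max_{t,e}\frac1{\sqrt{2n}}\Big|\sum_{i=t-n}^{t-1}Z_{ie}-\sum_{i=t}^{t+n-1}Z_{ie}\Big|.$$

### 2.2 Decision rule and bootstrap calibration scheme

Fix $\mathcal I_s\subseteq\{1,\dots,N\}$ of size $s$, and let $\bar Z$ be the mean of the $Z_i$ over it. Draw independent uniform indices $J_i\in\mathcal I_s$ and independent fair signs $\varepsilon_i$. Replacing $Z_i$ by $\varepsilon_i(Z_{J_i}-\bar Z)$ in $B_n$ gives $B_n^\flat$. With $\mathbb P^\flat$ denoting probability given the data, set
$$z_n^\flat(\alpha')=\inf\{z:\mathbb P^\flat(B_n^\flat>z)\le\alpha'\},\qquad \alpha^*=\sup\{\alpha':\mathbb P^\flat(\exists n:B_n^\flat>z_n^\flat(\alpha'))\le\alpha\}.$$
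The test of nominal level $\alpha\in(0,1)$ rejects if $B_n>x_n^\flat(\alpha):=z_n^\flat(\alpha^*)$ for some $n\in\mathfrak N$.

## 3 Bootstrap validity result

Limits are taken as $p\to\infty$. The law of $X$ and all sizes may vary with $p$, while $\alpha$ and the constants $L,\sigma_0,A$ are fixed.

**Assumption 1.** $\mathbb E\exp((a^TX/L)^2)\le2$ for all unit vectors $a$, and $\min_e\sigma_e\ge\sigma_0>0$.

**Assumption 2.** $|\mathfrak N|\le A$ and $N\le\log^Ap$.

The first half of Assumption 1 is the assumption of [1]. The second half bounds a quantity that enters the finite-sample estimates there.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let*
$$\frac{\log^{3/2}p}{n_-}\to0,\qquad\frac{\log^2p}{s}\to0 .$$
*Then $\mathbb P\{\exists n\in\mathfrak N:B_n>x_n^\flat(\alpha)\}\to\alpha$.*

**Remark 1.** Gaussian approximation fails in part of this range. For $X\sim\mathcal N(0,I_p)$ and $n=\lceil\log^{7/4}p\rceil$, the Kolmogorov distance between $B_n$ and its Gaussian analogue tends to $1$ (see Section C).

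**Remark 2.** Theorem 1 remains true for estimated scales satisfying $\max_e|\hat\sigma_e/\sigma_e-1|=o_P(1/\log p)$. We make no claim for cruder estimates, for longer series, or for a growing number of window sizes.

**Proof discussion.** Assumption 1 forces almost all products of coordinates into clusters of bounded size. These clusters are nearly independent given a latent variable, such as a common volatility. Exceedances are therefore conditionally Poisson, with an intensity that is a weighted sum of conditional moment generating functions. Random signs remove the odd parts of their logarithms. We show that the two halves of a window already cancel these odd parts, even at the locations that dominate the intensity.

The latent variable comes from the pinning argument of [10, 11]. The cluster bound adapts the random-subset entropy argument of Katz and Trevisan [9]. The intensity is computed by a change of measure and a local limit theorem, in the manner of [12, 14]. Random critical levels are handled by sandwiching, as in [1, 13].

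**Online setting.** The set $\mathcal I_s$ may be the whole series or an initial segment. In the second case, Theorem 1 controls the probability of a false alarm among the first $N$ observations.

## 4 Sharpness result

**Theorem 2.** *Let the coordinates of $X$ be i.i.d. with a fixed sub-Gaussian law of mean $0$, variance $1$, third moment $\mu_3$ and fourth moment $\mu_4>1$. Let Assumption 2 hold with $\mathfrak N=\{n\}$ and $N/n\to\infty$. Suppose that*
$$\frac{\log^3p}{n^2}\to\beta_1<\infty,\qquad\frac{\log^2p}{s}\to\beta_2<\infty .$$
*Then*
$$\mathbb P\{B_n>x_n^\flat(\alpha)\}\to1-(1-\alpha)^{\exp(-\Theta)},\qquad\Theta=\tfrac29\mu_3^4\beta_1+2(\mu_4^2-1)\beta_2 .$$

**Discussion of the sharpness result.** Fix any constant $M$, however large. For a skewed law, the window $n\sim M\log^{3/2}p$ gives a limiting level below $\alpha$, even if $s=N$ is a high power of $\log p$. For standard normal data, $s=N\sim M\log^2p$ does the same with $n\sim\log^{7/4}p$. So neither condition of Theorem 1 can be relaxed to a small constant bound on the ratio. In both cases the limiting level tends to $0$ as $M\downarrow0$.

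The simulations of [1] found the test conservative, and Theorem 2 suggests a reason. For normal data with $p=87$ and $\alpha=0.05$, the formula gives $0.027$ at $s=520$ and $0.002$ at $s=100$. The levels reported for the widest window are $0.02$ and $0.00$. This agreement is only indicative, since those data have correlated coordinates and small $p$.

---

# Supplementary materials

## A Notation

Put
$$\ell=\log p,\qquad b=\sqrt{2\log d}\sim2\sqrt\ell,\qquad m=\min\{n_-,\ell^{1.6}\}.$$
Under either theorem, $m\ge c\ell^{3/2}$, $s\ge c\ell^2$ and $\log N=O(\log\ell)$. The positive constants $c,C$ do not depend on $p$, which is taken large. The sign $\lesssim$ hides a power of $\log N$, and "whp" means with probability tending to $1$. For vectors, $|\cdot|$ is the Euclidean norm.

**Coefficient arrays.** Let $F(x)=\mathbb P(\forall n:B_n\le x_n)$, and let $F^\flat$ be its bootstrap version. To compute two moments of $F^\flat$, we place $q\in\{1,2\}$ independent series one after the other on $1,\dots,qN$.

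An index $u=(n,t,\pm)$ consists of a window size, a central point of one series, and a sign. The vector $w_u$ equals $\pm(2n)^{-1/2}$ on $[t-n,t-1]$, the opposite value on $[t,t+n-1]$, and zero elsewhere. Its support is the *window* of $u$. Write $x_u=x_n$. For a deterministic array $a$ and i.i.d. $Z_r$, put
$$\Phi(a,x)=\mathbb P\Big\{\sum_ra_{ur}Z_{re}\le x_u\text{ for all }u,e\Big\}.$$
Then $F(x)^q=\Phi(w,x)$ and $\mathbb EF^\flat(x)^q=\mathbb E\Phi(a^\flat,x)$, where for $r\in\mathcal I_s$
$$a^\flat_{ur}=a^0_{ur}-\bar a_u,\qquad a^0_{ur}=\sum_{i:J_i=r}w_{ui}\varepsilon_i,\qquad\bar a_u=\frac1s\sum_iw_{ui}\varepsilon_i .$$
Let $k_{ur}$ count the $i$ in the window of $u$ with $J_i=r$. Call $J$ *good* if two conditions hold. First, $k_{ur}\le C$ for $n\le\ell^{1.7}$ and $k_{ur}\le n\ell^{-1.65}$ otherwise, so that always $k_{ur}\le Cn/m$. Second, for all intervals $I,I'$,
$$\#\{(i,j)\in I\times I':i\ne j,\ J_i=J_j\}\le C\big(|I||I'|/s+\log^2N\big).\tag{1}$$

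**Lemma 1.** *Whp $J$ is good, $|\bar a_u|\lesssim1/s$, and $a=a^\flat$ satisfies the following for all $u,u'$, with $\Delta=b|w_u-w_{u'}|$:*
$$\max_r|a_{ur}|\le Cm^{-1/2},\qquad\big||a_u|^2-1\big|\le C\ell^{-0.9},\qquad b^2\Big|\sum_ra_{ur}^3\Big|\le C\ell^{-0.1},\tag{2}$$
$$\Big|b^2\langle a_u,a_u-a_{u'}\rangle-\frac{\Delta^2}2\Big|+b^3\Big|\sum_ra_{ur}^2(a_{ur}-a_{u'r})\Big|\le C\ell^{-0.1}(1+\Delta^2).\tag{3}$$
*The array $w$ also satisfies (2) and (3).*

We call $w$ and these realizations of $a^\flat$ *regular*. Lemma 1 is proved in Section G.

**Clusters and the latent variable.** Write $Z_e$ for a generic copy of $Z_{ie}$, and $\rho_{ee'}=\mathbb EZ_eZ_{e'}$.

**Lemma 2.** *Under Assumption 1, all but $p^{2-c}$ entries can be split into clusters $\Gamma$ of size at most $C$. For these entries there are variables $Y_e$ and a common discrete variable $\theta$, all functions of $X$, with the following properties.*

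*(a) Entries of different clusters have $|\rho_{ee'}|\le1-c_0$, where $c_0>0$ is a constant. For some $\tau_p\to0$, each clustered $e$ has $|\rho_{ee'}|\ge\tau_p$ for at most $\ell$ clustered $e'$.*

*(b) $\mathbb E[Y_e|\theta]=0$, $\ \mathbb E[e^{c|Y_e|}|\theta]\le C$ and $\mathbb E(Y_e-Z_e)^2\le p^{-c}$.*

*(c) Fix $k$. The total variation distance between the law of $(Y_{\Gamma_1},\dots,Y_{\Gamma_k})$ given $\theta$ and the product of its $k$ marginals is at most $p^{-c}$, on average over $\theta$ and all $k$-tuples of clusters.*

Lemma 2 is proved in Section F. For Theorem 2 we instead take $\theta$ constant, $Y=Z$, and the single off-diagonal entries as clusters. Then (a)–(c) are immediate.

From now on, $v=(u,e)$ with $e$ clustered, and $x_v=x_u$. A subscript $\theta$ denotes conditioning on the latent variables $\theta_r$ of all observations. Put
$$S_v=\sum_ra_{ur}Y_{re},\qquad\psi_e(z|\theta)=\log\mathbb E[e^{zY_e}|\theta],\qquad M_v=\mathbb E_\theta e^{bS_v}.$$
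The terms of $\log M_v=\sum_r\psi_e(ba_{ur}|\theta_r)$ are independent and lie in $[0,Cb^2a_{ur}^2]$. For regular $a$ and fixed real $z$, Taylor's formula, (2) and Hoeffding's lemma give
$$\log\mathbb EM_v^z=zb^2/2+O(b^4/m)+o(b).\tag{4}$$
Taking $z=\pm1$ and using Jensen's and Markov's inequalities, the average of $M_v$ over any given set of indices is whp $\exp\{b^2/2+O(b^4/m)+o(b)\}$.

## B Proof of the bootstrap validity result

Both theorems rest on the following formula, proved in Section E. Let $\mathcal V$ consist of the $v$ whose $t$ lies on the grid of mesh $\lceil\eta n/\ell\rceil$ starting at the first central point of its series.

**Proposition 1.** *Under the conditions of either theorem, let $|x_n-b|\le C_0$ for all $n$, and let $\eta\to0$ slowly enough. There are deterministic weights $\gamma_v$ such that, uniformly over regular arrays and $|y|\le1$,*
$$\Phi(a,x+y/b)=\mathbb E\exp\Big(-e^{-y}\sum_{v\in\mathcal V}\gamma_vM_v\Big)+o(1).$$
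*The weights do not depend on $a$ or $y$, and $c\eta^{3/2}\le be^{bx_v}\gamma_v\le1$.*

*Proof of Theorem 1.*

**Step 1: location and anti-concentration.** Apply Proposition 1 to one window size. By (4), whp $\log\sum\gamma_vM_v=b(b-x_n)+O(b)$, with a constant independent of $C_0$. For large $C_0$, both $B_n$ and $B_n^\flat$ therefore lie whp in $(b-C_0,b+C_0]$, and it suffices to treat thresholds within $C_0$ of $b$. Varying $y$ gives
$$\sup_x\mathbb P(|B_n-x|\le y/b)\to0\quad\text{whenever }y\to0.\tag{5}$$
This step also holds under the conditions of Theorem 2.

**Step 2: similarity of the distributions.** Lemmas 3–5 of Section D show that the right side in Proposition 1 at $y=0$ has the same mean for $w$ and for $a^\flat$, up to $o(1)$. Hence $\mathbb EF^\flat(x)^q=F(x)^q+o(1)$ for $q=1,2$. So $F^\flat(x)-F(x)\to0$ in probability along every deterministic sequence $x$. Apply this on finite grids of marginal quantiles. By (5) and monotonicity, $\sup_x|F^\flat(x)-F(x)|\to0$ in probability.

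**Step 3: sandwiching.** Choose $\delta\to0$ bounding the atoms of each $B_n$ and, whp, the last supremum. Let $z_n(\alpha')$ be the upper quantiles of $B_n$, and put $H(\alpha')=\mathbb P(\exists n:B_n>z_n(\alpha'))$. Then
$$0\le H(\alpha'+h)-H(\alpha')\le A(h+\delta)\quad\text{for }h\ge0 .$$
Whp $z_n(\alpha'+\delta)\le z_n^\flat(\alpha')\le z_n(\alpha'-\delta)$ for all $\alpha'$, so the bootstrap version of $H$ is within $C\delta$ of $H$.

For small fixed $\nu>0$, pick deterministic $\alpha_\pm$ with $H(\alpha_\pm)=\alpha\pm\nu+o(1)$. Whp $\alpha_-\le\alpha^*\le\alpha_+$. The rejection probability thus lies between $H(\alpha_--\delta)-o(1)$ and $H(\alpha_++\delta)+o(1)$. Let $\nu\downarrow0$. ∎

The estimated scales of Remark 2 change $B_n$ and $B_n^\flat$ by $o_P(1/b)$. By (5), this affects neither Step 2 nor Step 3.

## C Proof of the sharpness result

*Proof of Theorem 2.* An off-diagonal $Z_e$ has cumulants $\kappa_2=1$, $\kappa_3=\mu_3^2$ and $\kappa_4=\mu_4^2-3$. Put $\lambda=b/\sqrt{2n}$. For $a=w$, every $M_v$ equals $\exp\{n\psi(\lambda)+n\psi(-\lambda)\}$. Hence $\Lambda^0=\sum\gamma_vM_v$ is deterministic, and $F(x)^q=e^{-\Lambda^0}+o(1)$.

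For $a^\flat$, Lemma 4 multiplies $M_v$ by $e^{R_v+o(1)}$. The count $K_u=\sum_rk_{ur}(k_{ur}-1)$ is twice a sum of pairwise independent indicators. Its mean is $2n(2n-1)/s$ and its variance is $O(n^2/s)$. So $\lambda^4K_u\to16\beta_2$ in probability.

The number of $r$ with $k_{ur}=1$ lies between $2n-K_u$ and $2n$, and $2n\lambda^6\to16\beta_1$. By (6) below,
$$\log\mathbb E_\varepsilon e^{R_v}\to16\beta_2\Big(\frac{\kappa_4}8+\frac14\Big)+\frac{16\beta_1\kappa_3^2}{72}=\Theta$$
in probability, at a rate not depending on $v$.

Given a good $J$, the variables $e^{R_v}$ have bounded second moments and are independent for disjoint windows. The windows meeting a given one carry a fraction $O(\eta^{-3/2}n/N)$ of the total weight. This tends to zero if $\eta\to0$ slowly. Chebyshev's inequality gives $\sum\gamma_vM_v=(e^\Theta+o_P(1))\Lambda^0$ for $a^\flat$.

Thus $\mathbb EF^\flat(x)^q=F(x)^{q\exp\Theta}+o(1)$ for $q=1,2$, and $F^\flat(x)-F(x)^{\exp\Theta}\to0$ in probability. For small fixed $\nu$, the critical level lies whp between the quantiles of $F$ of orders $(1-\alpha)^{\exp(-\Theta)}\pm\nu$. Now use (5) and let $\nu\downarrow0$. ∎

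For Remark 1, take $x=b+b^3/(16n)$. Here $\kappa_4=6$ and $\log M_v=b^2/2+(1+o(1))b^4/(8n)$. Proposition 1 gives $\mathbb P(B_n>x)\to1$. For the Gaussian analogue, this probability is at most $2Nd\,e^{-x^2/2}\to0$.

## D Similarity of the real and bootstrap intensities

Let $\psi^{\rm ev}$ and $\psi^{\rm od}$ be the even and odd parts of $\psi$ in $z$. For a sequence $\vartheta$ of latent values, put
$$\Lambda^0(\vartheta)=\sum_{v\in\mathcal V}\gamma_v\exp\sum_i\psi_e^{\rm ev}(bw_{ui}|\vartheta_i).$$

**Lemma 3.** *Under the conditions of Theorem 1, for $a=w$,*
$$\sum\gamma_vM_v=(1+o_P(1))\,\Lambda^0(\theta_1,\dots,\theta_{qN}).$$

*Proof.* Treat one window size $n$ at a time. Let $\pi_v$ be the share of the term $v$ in the corresponding part of $\Lambda^0$. Put $O_v=\sum_i\psi_e^{\rm od}(bw_{ui}|\theta_i)$, whose terms are $O(b^3n^{-3/2})$. It suffices to show that $\mathbb E\sum\pi_v|e^{O_v}-1|\to0$.

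Let $2^h\le n<2^{h+1}$. At level $k=0,\dots,h$, cut the central points into nested dyadic blocks of length at most $2^{h-k}$. The *left core* of a block is the intersection of the left half-windows of its points. The *right core* is defined likewise and has the same size.

Remove from these cores those of the parent block, if there is one, and match the remaining left and right indices. This gives at most $Cn2^{-k}$ pairs. We have $O_v=\sum_kO_{v,k}$, where $O_{v,k}$ collects the pairs of the level-$k$ block containing $t$.

Colour the level-$k$ blocks with $C2^k$ colours so that different blocks of one colour have disjoint windows. Let $\pi'_v\ge\pi_v$ be the share of $v$ within its colour. Exchanging the two latent values in a pair of $v$'s block preserves both their joint law and $\pi'_v$. It also reverses that pair's contribution to $O_{v,k}$. Averaging over these exchanges gives, for all real $z$,
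$$\mathbb E\sum_v\pi_ve^{zO_{v,k}}\le C2^k\exp\big(Cz^22^{-k}b^6/n^2\big).$$
Under the probability measure $\mathbb E\sum_v\pi_v(\cdot)$, the variable $O_{v,k}$ thus has sub-Gaussian norm at most $C\sqrt{k+1}\,2^{-k/2}b^3/n$. These norms sum to $O(b^3/n)=o(1)$. ∎

**Lemma 4.** *Under the conditions of either theorem, for $a=a^\flat$, whp and uniformly in $v$,*
$$\log M_v=\sum_i\psi_e^{\rm ev}(bw_{ui}|\theta_{J_i})+R_v+o(1).$$
*Here $R_v$ involves only the signs in the window of $u$. For good $J$ and fixed $z$,*
$$\log\mathbb E_\varepsilon e^{zR_v}=\sum_r\Big[\lambda^4k_{ur}(k_{ur}-1)\Big(\frac{z\kappa_4}8+\frac{z^2\kappa_2^2}4\Big)+\lambda^6\mathbf 1_{k_{ur}=1}\frac{z^2\kappa_3^2}{72}\Big]+o(1)\tag{6}$$
*uniformly, where $\lambda=b/\sqrt{2n}$ and $\kappa_j$ are the cumulants of $Y_e$ given $\theta_r$. Under the conditions of Theorem 1,*
$$\sum\gamma_vM_v=(1+o_P(1))\,\Lambda^0(\theta_{J_1},\dots,\theta_{J_{qN}}).$$

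*Proof.* The values of $\log M_v$ for $a^\flat$ and $a^0$ differ by
$$-b^2\bar a_u\sum_r\kappa_2a^0_{ur}+O(b^3|\bar a_u|+sb^2\bar a_u^2).$$
Over the latent variables, the sum has mean $O(s|\bar a_u|)$. By Hoeffding's inequality, whp it is within $Cb$ of its mean for all $v$. The difference is therefore $\lesssim b^3/s$, and so is $o(1)$.

Put $R_v=\sum_rR_{vr}$, where
$$R_{vr}=\psi_e(ba^0_{ur}|\theta_r)-k_{ur}\psi_e^{\rm ev}(\lambda|\theta_r)$$
if $|ba^0_{ur}|\le\ell^{-1/5}$, and $R_{vr}=0$ otherwise. The second case does not occur for regular arrays.

Given a good $J$, $ba^0_{ur}$ is $\lambda$ times a sum of $k=k_{ur}$ fair signs, and $\lambda^2k\le C\ell^{-1/2}$. So the second case has probability at most $2e^{-c\ell^{0.1}}$, which is negligible below. As functions of the signs, the $R_{vr}$ are independent and uniformly $o(1)$.

If $k=1$, then $R_{vr}=\pm(\kappa_3\lambda^3/6+O(\lambda^5))$ is symmetric. If $k\ge2$, we use that a sum of $k$ signs has fourth moment $3k^2-2k$. Taylor's formula gives
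$$\mathbb E_\varepsilon R_{vr}=\lambda^4k(k-1)\big(\kappa_4/8+o(1)\big),\qquad\mathbb E_\varepsilon R_{vr}^2=\lambda^4k(k-1)\big(\kappa_2^2/2+o(1)\big).$$
By (1), $\lambda^4\sum_rk_{ur}(k_{ur}-1)\le C\ell^2/s+o(1)$. Also $n\lambda^6\le C\ell^3/n^2$. Both are bounded, which proves (6).

Under the conditions of Theorem 1 both tend to zero, so $\mathbb E_\varepsilon(e^{R_v}-1)^2\to0$ uniformly. The last claim follows because the terms of $\Lambda^0$ do not involve the signs. ∎

**Lemma 5.** *For good $J$,*
$$\big|\mathbb Ee^{-\Lambda^0(\theta_{J_1},\dots,\theta_{J_{qN}})}-\mathbb Ee^{-\Lambda^0(\theta_1,\dots,\theta_{qN})}\big|\le C\ell^2/s+o(1).$$

*Proof.* Independently for each $i$, let $\vartheta_i$ be $\theta_{J_i}$ ("tied") with probability $z$, and a fresh independent copy otherwise. The derivative of $\mathbb Ee^{-\Lambda^0(\vartheta)}$ in $z$ is the sum over $i$ of the expected effect of tying $i$.

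Write $f(\theta,\theta')$ for the value of $e^{-\Lambda^0}$ when $i$ receives $\theta$ and the other tied indices $j$ with $J_j=J_i$ receive $\theta'$. For i.i.d. $\theta,\theta'$, the expected effect is
$$\tfrac12\mathbb E\big[f(\theta,\theta)-f(\theta,\theta')-f(\theta',\theta)+f(\theta',\theta')\big].$$

The second derivatives of $e^{-\Lambda^0}$ in the exponents of its terms $v,v'$ are bounded by $\pi_v\pi_{v'}+\pi_v\mathbf 1_{v=v'}$, where $\pi_v$ is the share of $v$. The changes considered move each exponent by at most $C\ell/m$. At the cost of a constant factor, we may therefore evaluate $\pi$ at the same configuration $\vartheta$ for all $i$. Summing over $i$ and using (1) bounds the derivative in $z$ by
$$Cb^4\max_{u,u'}\sum_{i\ne j:\,J_i=J_j}w_{ui}^2w_{u'j}^2\le C\ell^2\big(s^{-1}+n_-^{-2}\log^2N\big).\qquad∎$$

## E Conditional Poisson approximation

Fix a regular array. Let $\mathcal A_\Gamma$ be the event that $S_v>x_v$ for some $v=(u,e)$ with $e\in\Gamma$, and put $\Lambda(x)=\sum_\Gamma\mathbb P_\theta(\mathcal A_\Gamma)$. Since $1/\ell=o(1/b)$, Proposition 1 follows from the next two lemmas.

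**Lemma 6.** *If $x_n=b+O(1)$, then*
$$\mathbb Ee^{-\Lambda(x-1/\ell)}-o(1)\le\Phi(a,x)\le\mathbb Ee^{-\Lambda(x+1/\ell)}+o(1).$$

*Proof.* Let $T$ be a combination, with bounded coefficients, of boundedly many sums $\sum_ra_{ur}U_r$. Here the $U_r$ are centered, uniformly sub-exponential functions of independent observations. Suppose $\operatorname{Var}T\le V+o(1)$ for a constant $V$. Chernoff's bound with parameter $b$ gives
$$\mathbb P\{T>(1-o(1))Vb\}\le p^{-2V+o(1)}.\tag{7}$$
Suppose also that each event $G_r$ depends only on observation $r$ and has probability at most $g$. Intersecting with $\bigcup_rG_r$ then gains a factor $\sqrt g$ in (7). Indeed, apply Cauchy–Schwarz to the $r$th factor of the moment generating function, and use $N=p^{o(1)}$.

By (7), whp no unclustered entry exceeds a threshold. Now take $G_r=\{|Y_{re}-Z_{re}|>1/(2N\ell)\}$. Whp the $Y$-sum and the $Z$-sum differ by at most $1/\ell$ whenever either exceeds $x_v-1/\ell$. So it suffices to prove $\mathbb P(W=0)=\mathbb Ee^{-\Lambda}+o(1)$ for $W=\sum_\Gamma\mathbf 1_{\mathcal A_\Gamma}$.

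Fix $k$ and a $k$-tuple of clusters. Let $Y'$ have the product law of Lemma 2(c). Couple it optimally with $Y$, separately for each observation, and define events $\mathcal A'_j$ from it. Then $\prod_j\mathbb P_\theta(\mathcal A_{\Gamma_j})=\mathbb P_\theta(\bigcap_j\mathcal A'_j)$. The $k$ parts of $Y'$ are uncorrelated, so this product has mean at most $p^{-2k+o(1)}$.

Link two members of the tuple if they contain entries with $|\rho|\ge\tau_p$. For a tuple without links, (7) holds with $V=k$ for both $Y$ and $Y'$. The coupling gives
$$\mathbb E\Big|\mathbb P_\theta\Big(\bigcap_j\mathcal A_{\Gamma_j}\Big)-\prod_j\mathbb P_\theta(\mathcal A_{\Gamma_j})\Big|\le\sqrt g\,p^{-2k+o(1)},$$
where $g$ is the expected total variation distance. By Lemma 2(c), these errors sum to $o(1)$.

At most $p^{2j+o(1)}$ tuples have $j<k$ linked components, so their products contribute $o(1)$. Suppose the clusters of such a tuple are distinct. Choose sums $S,S'$ from two clusters of one component, and one sum from each other component. Put $\kappa=2/(2-c_0)>1$, and let $T$ be $\kappa(S+S')/2$ plus the other sums. Then (7) applies with $V=j-1+\kappa>j$. The joint probabilities of these tuples thus also contribute $o(1)$.

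We have shown that $\mathbb E_\theta[W(W-1)\cdots(W-k+1)]-\Lambda^k\to0$ in $L^1$ for each $k$. Use Bonferroni's inequalities on $\{\Lambda\le M\}$ and Chebyshev's inequality on $\{\Lambda>M\}$. Then let $M\to\infty$. ∎

**Lemma 7.** *For small fixed $\eta$ there are weights as in Proposition 1 such that, uniformly over regular arrays and $|y|\le2$,*
$$\Lambda(x+y/b)=\big(1+O(\eta^{1/4})+o_P(1)\big)e^{-y}\sum_{v\in\mathcal V}\gamma_vM_v .$$

*Proof.* Let $\tilde{\mathbb P}_v$ have density $e^{bS_v}/M_v$ with respect to $\mathbb P_\theta$, and put $g_v=M_ve^{-bx_v}/b$. For $v,v'$ with entries in the same cluster, write
$$\xi=\xi_{v'}=b(S_{v'}-S_v),\qquad D^2=D_{vv'}^2=2b^2\big(1-\rho_{ee'}\langle w_u,w_{u'}\rangle\big).$$

**Step 1: typical clusters.** Call a cluster *typical* if all its indices satisfy
$$\begin{gathered}b\operatorname{Var}_\theta S_v=b\pm\delta_p,\qquad\tilde{\mathbb E}_vS_v=b_*\pm\delta_p,\\ \operatorname{Var}_\theta\xi=D^2\pm\delta_p(1+D^2),\qquad\tilde{\mathbb E}_v\xi=-D^2/2\pm\delta_p(1+D^2).\end{gathered}\tag{8}$$
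Here $\pm$ indicates an error bound, and $\delta_p\to0$ slowly. First suppose $m/\ell^{3/2}\to\infty$, and take $b_*=b$.

We check that the means over $\theta$ satisfy (8). The first two relations follow from (2) and Taylor's formula, with remainder $O(b^3/m)$. For the others, we may assume $\rho=\rho_{ee'}\ge0$ by changing the signs of both $u'$ and $Y_{e'}$. Then
$$D^2=\rho\Delta^2+2b^2(1-\rho)\ge\Delta^2/2,\qquad\|Y_{e'}-Y_e\|_2\le D/b+p^{-c}.$$
By (2) and (3),
$$\mathbb E\xi^2=\rho b^2|a_u-a_{u'}|^2+(1-\rho)b^2(|a_u|^2+|a_{u'}|^2)+o(1)=D^2+o(1+D^2).$$

The $r$th term of $\xi$ is $\xi_r=b(a_{u'r}-a_{ur})Y_{re'}+ba_{ur}(Y_{re'}-Y_{re})$. With $\zeta_r=ba_{ur}Y_{re}$,
$$\tilde{\mathbb E}_v\xi_r=\mathbb E_\theta\xi_r\zeta_r+\tfrac12\mathbb E_\theta\xi_r\zeta_r^2+O\big((\mathbb E_\theta\xi_r^2)^{1/2}|ba_{ur}|^3\big).$$
Take means and sum over $r$. The first term gives
$$-\rho b^2\langle a_u,a_u-a_{u'}\rangle-(1-\rho)b^2|a_u|^2+o(1)=-D^2/2+o(1+D^2).$$
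The second gives $o(1+D^2)$ by the cubic bounds in (2) and (3). The remainder is $O((1+D)b^3/m)$ by Cauchy–Schwarz.

Each left side in (8) is a sum of independent terms bounded by $C\ell/m$. Its variance is at most $C\ell/m$ in the first line and $C(1+D^2)\ell/m$ in the second. For the last sum, this uses $|\tilde{\mathbb E}_v\xi_r|^2\le C(\ell/m)\mathbb E_\theta\xi_r^2$. By Bernstein's inequality, a cluster is atypical with probability at most
$$CN^2\exp(-c\delta_p^2m/\ell)\le e^{-b}.$$
By (4) and Cauchy–Schwarz, $\mathbb E[M_v;\text{atypical}]\le e^{b^2/2-b/2+o(b)}$. Compare this with the average of $M_v$ given after (4), and use $\mathbb P_\theta(S_v>x_v)\le bg_v$. Atypical clusters then contribute $o_P(\sum\gamma_vM_v)$ to both sides of the lemma.

The remaining case is Theorem 2 with $\beta_1>0$. There $\theta$ is constant, $m=n$ and $e'=e$. Since
$$\|a_u-a_{u'}\|_1\le2\|w_u-w_{u'}\|_1\le C\sqrt n\,D^2/b^2,$$
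the remainder above is $O(D^2b^2/n)$. Multiplicities are bounded, and by (1) all but $o(n)$ draws in a window are distinct. So $\sum_ra_{ur}^4\sim1/(2n)$. Hence all clusters satisfy (8) with $b_*=b+\kappa_4b^3/(12n)$.

**Step 2: tilted laws.** From now on, fix a typical cluster. Tilt $\mathbb P_\theta$ by $\exp\{b(zS_v+(1-z)S_{v'})\}$ with $z\in[0,1]$. The observations remain independent and uniformly sub-exponential.

The density for observation $r$ is $1+o(1)$ on $\{\max_{e\in\Gamma}|Y_{re}|\le\ell^{0.1}\}$. The complement contributes $O(e^{-c\ell^{0.1}})$ to every fixed moment. So if $T$ combines boundedly many sums of the cluster with coefficients $O(b)$, its tilted variance is $(1+o(1))\operatorname{Var}_\theta T+o(1)$.

The Berry–Esseen error is $O(m^{-1/2})=o(1/b)$. This gives the following *interval bound*: if $S_v$, $(S_v+S_{v'})/2$ or a partial sum of $S_v$ has tilted variance at least $c$, it puts mass at most $C/b$ on each interval of length $1/b$.

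**Step 3: distant pairs.** The function $z\mapsto\log\mathbb E_\theta e^{b(zS_v+(1-z)S_{v'})}$ has second derivative at least $D^2/2-1$. Tilting at $z=1/2$ gives
$$\mathbb P_\theta(S_v>x_v,\ S_{v'}>x_{v'})\le C\sqrt{g_vg_{v'}}\,e^{-cD^2}.\tag{9}$$
For $D\le b$, the factor $1/b$ comes from the interval bound. For $D>b$, it is absorbed by decreasing $c$.

Comparing the supports of $w_u$ and $w_{u'}$ shows that
$$D^2\ge b^2\min\Big\{1,\frac{\max(|t-t'|,|n-n'|)}{\max(n,n')}\Big\}.$$
So for $1\le R\le b/2$, at most $CR^2/\eta$ grid indices $v'$ have $D\le R$. Call those with $D\le\eta^{-1/4}$ the *neighbours* of $v$, including $v$ itself. Let $W_v$ count the neighbours with $S_{v'}>x_{v'}$.

Let $G$ be the sum of $g_v$ over the grid indices of the cluster. By (9), the conditional probability that some grid index of the cluster exceeds its threshold is
$$\sum_v\mathbb E_\theta\big[W_v^{-1};\,S_v>x_v\big]+O(\eta^2G).\tag{10}$$

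**Step 4: local limit.** Put $\chi=b(S_v-x_v)$. The term $v$ in (10) equals $g_v\,b\,\tilde{\mathbb E}_v[e^{-\chi}W_v^{-1};\chi>0]$.

Let $\xi^*$ be the Gaussian vector on the neighbours with $\xi^*_v=0$, means $-D_{vv'}^2/2$, and $\operatorname{Var}(\xi^*_{v'}-\xi^*_{v''})=D_{v'v''}^2$. Its dimension is bounded. To prove a uniform limit, we may pass to subsequences along which its law, $x_v-b_*$, and the differences $b(x_{v'}-x_v)\in[-\infty,\infty]$ all converge.

By (8),
$$\operatorname{Cov}_\theta(S_v,\xi_{v'})=\tfrac b2(\operatorname{Var}_\theta S_{v'}-\operatorname{Var}_\theta S_v)-\tfrac1{2b}\operatorname{Var}_\theta\xi_{v'}\to0 .$$
Step 2 and Lindeberg's theorem show that, under $\tilde{\mathbb P}_v$, the pair $(S_v-b_*,\xi)$ converges to a standard normal variable and an independent $\xi^*$.

Let $T=\omega S_v+\langle\mathbf t,\xi\rangle$, with $\mathbf t$ fixed and $|\omega|\le Cb$. Its summands are $o(1)$ on the events of Step 2. The bound $\cos z\le1-z^2/4$ for $|z|\le1$, applied to the symmetrized summands, yields $|\tilde{\mathbb E}_ve^{iT}|\le Ce^{-c\omega^2}$.

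Let $\varphi$ be the standard normal density. For integrable $h$ with compactly supported Fourier transform, Fourier inversion and dominated convergence give
$$b\,\tilde{\mathbb E}_v\big[h(\chi)e^{i\langle\mathbf t,\xi\rangle}\big]=\varphi(x_v-b_*)\Big(\int h\Big)\mathbb Ee^{i\langle\mathbf t,\xi^*\rangle}+o(1).$$
Apply this to $h(z)=h_0(z)e^{i\omega_0z}$, with a strictly positive $h_0$ of this kind and arbitrary $\omega_0$. By Lévy's continuity theorem, $b$ times the law of $(\chi,\xi)$ converges on bounded strips in $\chi$. The limit is $\lim\varphi(x_v-b_*)$ times the product of Lebesgue measure and the limiting law of $\xi^*$.

Our integrand is almost everywhere continuous for this limit, and the interval bound controls large $\chi$. So the term $v$ in (10) is $g_v(c_v\varphi(x_v-b_*)+o(1))$, where
$$c_v=\int_0^\infty e^{-z}\,\mathbb E\frac1{\#\{v':z+\xi^*_{v'}>b(x_{v'}-x_v)\}}\,dz\in[c\eta^{3/2},1].$$
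Define $\gamma_v=c_v\varphi(x_v-b_*)e^{-bx_v}/b$. This does not depend on the array. A common shift of the thresholds by $y/b$ multiplies it by $e^{-y}(1+o(1))$.

**Step 5: times off the grid.** Put $\nu=\eta^{1/4}$. For $v\in\mathcal V$, let $\Xi$ be the maximum of $\xi_{v'}$ as $t'$ runs from $t$ up to the next grid point, with the other parts of $v$ fixed. Suppose $\mathcal A_\Gamma$ occurs but no grid index exceeds $x_v-\nu/b$. Then $\nu\le-\chi<\Xi$ for some $v\in\mathcal V$.

By (8), the tilted means of the $\xi_{v'}$ are at most $\nu/2$. Split the observations into two sets, each carrying at least a third of the tilted variance of $S_v$. Let $\Xi_j$ be the maximum of the centered contributions of set $j$ to the $\xi_{v'}$. The event above implies $\nu\le-\chi\le4\Xi_j$ for some $j$. Condition on set $j$ and apply the interval bound to the other set. This gives
$$\mathbb P_\theta(\nu\le-\chi<\Xi)\le Cg_v\sum_j\tilde{\mathbb E}_v\big[e^{4\Xi_j};\,\Xi_j\ge\nu/4\big].$$

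By (3), a centered increment over lag $h$ has sub-exponential norm at most $C(\sqrt{\ell h/n}+\ell^{-0.05})$. Dyadic chaining bounds the sub-exponential norm of $\Xi_j$ by
$$C\sum_{k\le1+\log_2N}(k+1)\big(\sqrt{\eta2^{-k}}+\ell^{-0.05}\big)\le C\sqrt\eta+o(1).$$
The probability above is therefore at most $Cg_ve^{-c\eta^{-1/4}}\le\eta^2g_v$.

Up to $\eta^2G$, the probability $\mathbb P_\theta(\mathcal A_\Gamma)$ thus lies between the grid probabilities at $x$ and at $x-\nu/b$. Finally, $\eta^2g_v\le C\eta^{1/2}\gamma_vM_v$. Summing over typical clusters proves the lemma for $y=0$, and the same argument applies at $x+y/b$. ∎

## F Products of coordinates of a sub-Gaussian vector

In this section $X_j$ denotes a coordinate of $X$. For a discrete variable $\theta$, let $h(\theta)=\log(2/\mathbb P(\theta))$, where $\mathbb P(\theta)$ is the probability of the observed value. Thus $\mathbb Eh$ is the entropy of $\theta$ plus $\log2$. Assumption 1 and Jensen's inequality give
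$$\|\mathbb E[XX^T|\theta]\|_{\rm op}\le L^2h(\theta).\tag{11}$$

**Lemma 8.** *For each $\tau\in(0,1)$ there is an integer $K=K(\tau,L,\sigma_0)$ with the following property. After at most $Kp^{1.9}$ entries are discarded, each remaining $e$ has $|\rho_{ee'}|\ge\tau$ for at most $K$ remaining $e'$.*

*Proof.* Constants here may depend on $\tau$. Put $\tau'=\tau\sigma_0^2/2$. Since $\|\Sigma\|_{\rm op}\le L^2$, only $O(p)$ entries are diagonal or have $\Sigma_e^2>\tau'$. Discard them. For the others, $|\rho_{\{j,k\}\{j',k'\}}|\ge\tau$ implies $|\mathbb EX_jX_kX_{j'}X_{k'}|\ge\tau'$. Call any quadruple with this last property *biased*.

For a nonempty set $U$ of indices, let $\bar U$ consist of the $j$ that form a biased quadruple with three members of $U$, not necessarily distinct. We claim that
$$|\bar U|\le K_1|U|.\tag{12}$$
Let $\theta$ be $(X_k)_{k\in U}$ rounded to a small constant mesh. Its entropy is $O(|U|)$. For $j\in\bar U$, the bias stays above $\tau'/2$ when the three members of $U$ are rounded. Cauchy–Schwarz gives $\mathbb E(\mathbb E[X_j|\theta])^2\ge c$. But (11) gives $\mathbb E|\mathbb E[X|\theta]|^2\le C|U|$, which proves (12).

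Call a biased set of four distinct indices an *edge*. By (12), a triple lies in at most $3K_1$ edges. A pair is *heavy* if it lies in at least $p^{1/2}$ edges. An edge is *light* if it contains no heavy pair. Let $U_1$ be the set of indices lying in at least $p^{0.9}$ light edges.

By greedy selection, each heavy pair is completed to an edge by $cp^{1/2}$ disjoint pairs. Likewise, each $j\in U_1$ is completed by $p^{0.4}/3$ disjoint triples. Select each index independently with probability $p^{-0.1}$. Whp this gives a set $U_0$ of size at most $2p^{0.9}$ containing a completion of every heavy pair and of every $j\in U_1$. Write $\mathrm{Nb}$ for the neighbourhood in the graph of heavy pairs. By (12),
$$|U_1|\le2K_1p^{0.9},\qquad|\mathrm{Nb}(U)|\le K_1(|U|+2p^{0.9})\quad\text{for all }U .$$

Let $U_2$ be the set of indices with at least $4K_1^2$ heavy neighbours. Choose $U\subseteq\mathrm{Nb}(U_2)$ at random with density $1/(4K_1^2)$. Applying the last bound twice,
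$$|U_2|/2\le\mathbb E|\mathrm{Nb}(U)|\le|U_2|/4+Cp^{0.9}.$$
So $|U_2|\le Cp^{0.9}$. Discard the entries meeting $U_1\cup U_2$. Then discard the remaining heavy pairs and the remaining pairs contained in a light edge. In total $O(p^{1.9})$ entries are lost.

Fix a surviving $e$ and consider surviving $e'$ with $|\rho_{ee'}|\ge\tau$. By (12), boundedly many of them meet $e$. For the others, $e\cup e'$ is an edge that is not light. It therefore contains a heavy pair with one index in each entry. There are at most $8K_1^2$ choices for that index of $e'$, and at most $3K_1$ for its other index. ∎

*Proof of Lemma 2.*

**Clusters.** Apply Lemma 8 with $\tau=1/2$, and also with $\tau_p\to0$ so slowly that $K(\tau_p)\le\ell$. Keep the entries surviving both applications. In the pseudometric $\sqrt{2-2|\rho_{ee'}|}$, unit balls contain at most $K=K(1/2)$ of them.

Join entries at distance at most $1/K$, and take the connected components as clusters. A connected set of $K+1$ entries would lie in a unit ball. So clusters have size at most $K$, and (a) holds.

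**The latent variable.** Let $\tilde Z$ be $Z$ rounded towards zero to mesh $1/p$. Each $\tilde Z_\Gamma$ has entropy $O(\ell)$. Draw clusters $\Gamma_1,\Gamma_2,\dots$ independently and uniformly. Let $H_i$ be the mean entropy of $\tilde Z_{\Gamma_{i+1}}$ given $\tilde Z_{\Gamma_1},\dots,\tilde Z_{\Gamma_i}$. This sequence is nonincreasing.

Put $k_0=\lceil\ell\rceil$. Some $i\le p^{0.1}$ has $H_i-H_{i+k_0}\le C\ell^2p^{-0.1}$. Given the values on the first $i$ clusters, the mean Kullback–Leibler divergence of the next $k_0$ from the product of their marginals is
$$\sum_{j<k_0}(H_i-H_{i+j})\le C\ell^3p^{-0.1}.$$
Fix the first $i$ clusters so that this bound holds, and let $\theta$ be their rounded values. Its entropy is $O(\ell p^{0.1})$. Pinsker's inequality gives (c) whenever $Y_e$ is a function of $(\tilde Z_e,\theta)$.

**Conditional means and tails.** With probability $1-O(\ell p^{-0.1})$ we have $h(\theta)\le p^{0.2}$. Fix such a value. By (11), $\mathbb E[XX^T|\theta]-\Sigma$ has squared Frobenius norm $O(p^{1.4})$. So $|\mathbb E[Z_e|\theta]|\le p^{-0.2}$ outside $O(p^{1.8})$ entries.

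For an integer $1\le y\le L\sqrt{\ell/2}$, put $\delta=4e^{2-y^2/L^2}$. Let $U$ be the set of $j$ with $\mathbb P(|X_j|>y|\theta)\ge\delta$. Suppose $U$ is nonempty, and put $k=\lceil\delta|U|/2\rceil$. Given $\theta$, at least $k$ coordinates in $U$ exceed $y$ in modulus with probability at least $\delta/2$. By Assumption 1, the unconditional probability of this event is at most
$$\binom{|U|}k2^k\cdot2e^{-ky^2/L^2}\le2e^{-k}.$$
Hence $k\le h(\theta)+\log(2/\delta)$ and $|U|\le4p^{0.7}$. A union over $y$ shows that, outside $O(p^{1.8})$ entries, $\mathbb P(|Z_e|>z|\theta)\le Ce^{-cz}$ for all $z\le c\ell$.

Call $(e,\theta)$ *acceptable* if this tail bound and the bound on the mean both hold. Put $Z_e^\circ=\tilde Z_e\mathbf 1\{|\tilde Z_e|\le c\ell\}$. Define $Y_e=Z_e^\circ-\mathbb E[Z_e^\circ|\theta]$ for acceptable $(e,\theta)$, and $Y_e=0$ otherwise. The first two claims of (b) follow. Moreover,
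$$\|Y_e-Z_e\|_2\le2\|Z_e-Z_e^\circ\|_2+p^{-0.2}+C\,\mathbb P\{(e,\theta)\text{ not acceptable}\}^{1/4}.$$
The average of the right side over $e$ is at most $p^{-c}$. Discard the clusters containing an entry for which it exceeds $p^{-c/2}$. This removes $O(p^{2-c/2})$ entries and preserves (a) and (c), after decreasing $c$. ∎

## G Regularity of the coefficient arrays

*Proof of Lemma 1.*

**The real array.** For $a=w$ we have $\sum_iw_{ui}^3=0$, and only the cubic part of (3) needs proof. If $n'\le2n$, then
$$\Big|\sum_iw_{ui}^2w_{u'i}\Big|=\frac1{2n}\Big|\sum_{i:\,w_{ui}=0}w_{u'i}\Big|\le Cn^{-1/2}|w_u-w_{u'}|^2 .$$
If $n'>2n$, then $|w_u-w_{u'}|^2\ge1/2$, and the same bound follows from Cauchy–Schwarz. Since $bn^{-1/2}\le C\ell^{-1/4}$, this gives (3).

**Multiplicities.** For $n\le\ell^{1.7}$ we have $\mathbb P(k_{ur}\ge k)\le(2n/s)^k\le(C\ell^{-0.3})^k$. A large constant $k$ therefore survives the union over $u,r$. By Bernstein's inequality, whp no value occurs more than $k_I=C(|I|/s+\log N)$ times in any interval $I$. This covers $n>\ell^{1.7}$.

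For (1), let $|I|\le|I'|$ and reveal the $J_i$ first on $I$, then on $I'\setminus I$. There are at most $2|I'|$ steps. Each adds a number of coincidences with conditional mean at most $2|I|/s$, and on the preceding event this number is at most $2k_I$. Chernoff's bound for the increments truncated at $2k_I$ gives a total of at most $C(|I||I'|/s+k_I\log N)$, whp for all $I,I'$. This implies (1).

**Signs.** Fix a good $J$. Let $(y,z)$ be either $(w_u,a_u^0)$ or $(w_u-w_{u'},\,a^0_u-a^0_{u'})$, and let $\bar z$ be the mean coordinate of $z$. Whp, simultaneously for all these choices,
$$\max_r|a^0_{ur}|\le Cm^{-1/2},\qquad|\bar z|\lesssim|y|/s,$$
$$|\langle a_u^0,z\rangle-\langle w_u,y\rangle|\lesssim\frac{|y|}{\sqrt s}+\frac1{n_-},\qquad\Big|\sum_r(a^0_{ur})^2z_r\Big|\lesssim\frac{|z|}m .$$
The first two bounds follow from the multiplicity bounds and Hoeffding's inequality.

The third concerns a Rademacher chaos of order two, which has exponential tails on the scale of its standard deviation. The vector $y$ is constant on boundedly many intervals. So (1) bounds the variance of the chaos by $C(|y|^2/s+n_-^{-2}\log^2N)$.

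In the fourth bound the summands are independent and symmetric. Apply Hoeffding's inequality given their moduli, and use the first bound.

The third bound gives $b|z|\le C(1+b|y|)$. Centering changes the inner product by $s\bar a_u\bar z$, and changes the cubic sum by $\lesssim(|y|+|z|)/s$. Substituting $s\ge c\ell^2$ and $m\ge c\ell^{3/2}$ yields (2) and (3). ∎
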